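# A SHORT PROOF OF THE CHIBISOV–O'REILLY THEOREM

Claude

*Autonomous unpublished manuscript*

O'Reilly's integral criterion for weak convergence in weighted sup-norm metrics is proved anew, for continuous weights that are monotone near the endpoints and positive in between. The proof covers the uniform empirical process, its inverse (with a necessary correction at the right endpoint), and partial sums of independent, identically distributed variables with finite variance. Sufficiency follows from the unweighted Donsker theorems and one supermartingale inequality, and necessity from the Borel–Cantelli lemma.

## 1. Introduction

Let $F_n$ be the empirical distribution function of $n$ independent uniform variables on $[0,1]$, with order statistics $U_{1n}\le\dots\le U_{nn}$. Throughout, $m=n+1$, $U_{0n}=0$ and $U_{mn}=1$. Define an inverse of $F_n$ by

$$F_n^{-1}(t)=U_{k(t),n},\qquad k(t)=\begin{cases}\lfloor mt\rfloor,&0\le t<n/m,\\ m,&n/m\le t\le 1.\end{cases}\tag{1.1}$$

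The empirical and inverse empirical processes are

$$U_n(t)=n^{1/2}(F_n(t)-t),\qquad V_n(t)=n^{1/2}(F_n^{-1}(t)-t).\tag{1.2}$$

Write $W$ for a standard Wiener process and put $W_0(t)=W(t)-tW(1)$. On the space $D$ of functions on $[0,1]$ with finite one-sided limits, a nonnegative function $q$ defines the possibly infinite distance

$$\rho_q(x,y)=\sup_{0\le t\le1}|x(t)-y(t)|/q(t),\tag{1.3}$$

where $0/0=0$ and $c/0=\infty$ for $c>0$. For $q\equiv1$ we write $\rho$.

Following work of Chibisov [5] and of Pyke and Shorack [12], O'Reilly [11] characterized the weights, monotone near the endpoints, for which these processes converge weakly to $W_0$ in $\rho_q$. His condition is

$$\int_0^1t^{-1}\exp(-\varepsilon h_i^2(t))\,dt<\infty\quad\text{for all }\varepsilon>0,\quad i=1,2,\tag{1.4}$$

with $h_1(t)=t^{-1/2}q(t)$ and $h_2(t)=t^{-1/2}q(1-t)$. His inverse differs from (1.1) on $[n/m,1)$. Remark 1 shows that the difference is immaterial when $q(1)>0$, and that a change is unavoidable when $q(1)=0$.

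The proof in [11] sums tail estimates over geometric blocks. It uses Nagaev's nonuniform normal approximation for $V_n$, a Poisson comparison for $U_n$, and Kolmogorov's test for $W$. The treatment of Shorack and Wellner ([14], Section 11.5) rests on exponential inequalities developed for the two processes. Csörgő, Csörgő, Horváth and Mason [6] obtain the theorem, and much else, from a weighted approximation by Brownian bridges together with an integral test for $W$; see also [7]. For partial sums, the proof in [11] assumes a third moment, and the finite variance case is stated without proof. That case was treated by Szyszkowicz; see [8] for references and extensions.

The present proof needs no tail estimates for the binomial, gamma or Poisson laws, no rate of normal approximation, no truncation, and no prior integral test for $W$. It rests on two observations. First, the integral in (1.4), taken over $(0,\theta]$, is the initial value of a nonnegative supermartingale that exceeds $1/3$ when a random walk crosses the corresponding boundary. This gives sufficiency for all three processes from one estimate, uniform in $n$. Second, the differences $x(t)-2x(t/2)$ vanish near zero for the approximating processes, whereas for the limit they are independent along a dyadic sequence. This gives necessity.

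The tools are not new. The exponential supermartingale is that of Bercu and Touati ([2], Lemma B.1). Integrating over its parameter is the method of mixtures, applied to boundary crossing by Robbins and Siegmund [13] and to self-normalized sums in [9] and [10]. The link between the mass of a mixing measure and Kolmogorov's integral is also discussed in [1]. The independent differences come from Lévy's construction of $W$. From [11] we keep the reduction to neighborhoods of the endpoints, the exponential representation of order statistics, and the idea of deriving necessity from the degeneracy of the paths near an endpoint.

Section 2 contains the two main arguments. Sections 3, 4 and 5 apply them to $V_n$, $U_n$ and partial sums.

## 2. Preliminary results

As in [11] and [12], $X_n$ *converges weakly* to $X$ in $(D,\rho_q)$ if $E\psi(X_n)\to E\psi(X)$ for every bounded $\rho_q$-continuous functional $\psi$ that is measurable. Measurability refers to the completed law of each process on its own set of paths. By dominated convergence, it suffices to find versions with $\rho_q(X_n,X)\to0$ in probability. All paths below are continuous from at least one side at each interior point, so the suprema that occur are random variables whose laws do not depend on the version.

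Besides the strong law and the Borel–Cantelli lemma, we use three textbook facts.

**(A)** There are versions with $\rho(U_n,W_0)\to0$ almost surely. If $R_k$ is a random walk whose steps are independent and identically distributed with mean 0 and variance 1, and $S_n(t)=n^{-1/2}R_{\lfloor nt\rfloor}$, there are versions with $\rho(S_n,W)\to0$ almost surely. These are Donsker's unweighted theorems ([3], Section 16) in Skorokhod's almost sure form, which are also the starting point of [11].

**(B)** If $Z_0=0,Z_1,Z_2,\dots$ are the partial sums of independent standard exponential variables, then $(U_{kn})_{0\le k\le m}$ has the law of $(Z_k/Z_m)_{0\le k\le m}$ ([4], Section 13.6).

**(C)** A nonnegative supermartingale satisfies $P(\sup_kL_k\ge c)\le EL_0/c$ for $c>0$.

In this section $q$ is continuous and nonnegative on $[0,1]$ and nondecreasing on $[0,\gamma]$, where $0<\gamma<1$. We put $h(t)=t^{-1/2}q(t)$ and consider the condition

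$$\int_0^1t^{-1}\exp(-\varepsilon h^2(t))\,dt<\infty\quad\text{for all }\varepsilon>0.\tag{2.1}$$

**PROPOSITION 2.2.** *Let $X$ be $W$ or $W_0$. Suppose that almost every path of each $X_n$ has the form $t\mapsto ct$ near zero, where $c$ and the neighborhood may depend on the path. If $X_n$ converges weakly to $X$ in $(D,\rho_q)$, then (2.1) holds.*

**PROOF.** Put $t_j=\gamma2^{-j}$, $\Delta_jx=x(t_j)-2x(t_{j+1})$ and

$$\psi(x)=\min\Big\{1,\ \limsup_{j\to\infty}|\Delta_jx|/q(t_j)\Big\}.$$

This functional is measurable. Since $q(t_{j+1})\le q(t_j)$, it satisfies $|\psi(x)-\psi(y)|\le3\rho_q(x,y)$. Each $\Delta_j$ annihilates $t\mapsto ct$, so $\psi(X_n)=0$ almost surely. By weak convergence, $\psi(X)=0$ almost surely.

Now $\Delta_jX=\Delta_jW$ has variance $t_j$. For $s\le t_{j+1}$ its covariance with $W(s)$ is $-s$, a function annihilated by every $\Delta_i$ with $i>j$. Hence the $\xi_j=t_j^{-1/2}\Delta_jX$ are independent standard normal variables.

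Fix $\varepsilon>0$. Almost surely only finitely many of the events $\{|\xi_j|>\varepsilon h(t_j)\}$ occur, so their probabilities are summable by the Borel–Cantelli lemma. Integrating the normal density over $[x,x+1]$ gives $P(|\xi_j|>x)\ge(2\pi)^{-1/2}e^{-1-x^2}$ for $x\ge0$. Finally, $2h^2(t)\ge h^2(t_j)$ on $[t_j,t_{j-1}]$. Therefore

$$\int_0^\gamma t^{-1}\exp(-2\varepsilon^2h^2(t))\,dt\le\sum_{j\ge1}\exp(-\varepsilon^2h^2(t_j))<\infty.\qquad\blacksquare$$

The next lemma is the estimate behind sufficiency.

**LEMMA 2.3.** *Let $Y_1,Y_2,\dots$ be independent, with mean zero and finite variances. Put $R_k=\sum_{i\le k}Y_i$ and $Q_k=\sum_{i\le k}(Y_i^2+EY_i^2)$. Let $g$ be nonnegative and nondecreasing on $(0,\theta]$, and set*

$$I=\int_0^\theta u^{-1}\exp\Big(-\frac{g^2(u)}{4u}\Big)\,du.$$

*Outside an event of probability at most $3I$, we have $|R_k|\le g(t)$ for all $k\ge0$ and $t\in(0,\theta]$ such that $Q_k\le t$.*

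**PROOF.** We have $\exp(x-x^2/2)\le1+x+x^2/2$ for all real $x$. For $x\ge0$ this follows from $x-x^2/2\le\log(1+x)$, and for $x\le0$ from $e^x\le1+x+x^2/2$. Thus, for real $\lambda$,

$$E\exp(\lambda Y_i-\lambda^2Y_i^2/2)\le1+\lambda^2EY_i^2/2\le\exp(\lambda^2EY_i^2/2),$$

and $\exp(\lambda R_k-\lambda^2Q_k/2)$ is a supermartingale.

We may assume $I<\infty$. Put $\lambda_u=g(u)/(2u)$. By Tonelli's theorem,

$$L_k=\int_0^\theta\cosh(\lambda_uR_k)\exp\Big(-\frac{\lambda_u^2Q_k}{2}-\frac{g^2(u)}{4u}\Big)\frac{du}{u}$$

is a nonnegative supermartingale with $L_0=I$.

Suppose that $|R_k|>g(t)$ and $Q_k\le t\le\theta$. For $t/2\le u\le t$ we then have $|R_k|\ge g(u)$ and $Q_k\le2u$, whence

$$\lambda_u|R_k|-\frac{\lambda_u^2Q_k}{2}\ge\frac{g^2(u)}{2u}-\frac{g^2(u)}{4u}=\frac{g^2(u)}{4u}.$$

Consequently $L_k\ge\frac12\int_{t/2}^tu^{-1}du=\frac12\log2>\frac13$. Apply (C). $\blacksquare$

For a random walk $R_k$ as in (A), with $R_0=0$, define the nondecreasing function

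$$M(s)=s^{1/2}+\max_{0\le k\le s}|R_k|,\qquad s\ge0.\tag{2.4}$$

Call a sequence of processes $X_n$ *dominated* if it has versions satisfying

$$|X_n(t)|\le A_nn^{-1/2}M(A_nnt),\qquad0\le t<1,\tag{2.5}$$

for some such walk and some nonnegative random variables $A_n$ that are bounded in probability. The $A_n$ may depend on the walk in any way. Note that $q$ plays no part in this definition.

**PROPOSITION 2.6.** *Assume (2.1), and let $a\in[\gamma,1]$ be such that $q$ has no zero in $(\gamma,a]$. If the sequence $X_n$ is dominated and $\rho(X_n,X)\to0$ almost surely, then*

$$\sup_{0\le t\le a}|X_n(t)-X(t)|/q(t)\to0\quad\text{in probability}.$$

**PROOF.** For $t/2\le u\le t\le\gamma$ we have $h^2(u)\le2h^2(t)$, so

$$(\log2)\exp(-2h^2(t))\le\int_{t/2}^tu^{-1}\exp(-h^2(u))\,du\to0\quad\text{as }t\downarrow0.$$

Thus $h(t)\to\infty$, and in particular $q>0$ on $(0,a]$.

Fix $\varepsilon,\eta>0$ and work first with the versions in (2.5). Let $Y_i$ be the steps of the walk, and let $Q_k$ be as in Lemma 2.3. Since $Q_k/k\to2$ almost surely, there is a constant $C>0$ such that, for every $n$, the event

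$$G_n=\{A_n\le C,\ \ Q_k\le Ck\text{ for all }k\}$$

has probability at least $1-\eta$. Put $g=\varepsilon q/(2C^2)$. Choose $\theta\in(0,\gamma)$ so small that $3I\le\eta$ in Lemma 2.3, and that $C^{3/2}t^{1/2}\le\varepsilon q(t)/2$ on $[0,\theta]$. This choice does not depend on $n$.

Apply the lemma to the variables $Y_i/(Cn^{1/2})$. On $G_n$, the inequality $k\le Cnt$ implies $Q_k/(C^2n)\le t$. Hence, with probability at least $1-2\eta$, for all $0\le t\le\theta$,

$$|X_n(t)|\le Cn^{-1/2}M(Cnt)\le C^{3/2}t^{1/2}+C^2g(t)\le\varepsilon q(t).$$

So for every $n$, and for any version of $X_n$,

$$P\{|X_n(t)|>\varepsilon q(t)\text{ for some }t\le\theta\}\le2\eta.\tag{2.7}$$

Return to the almost surely convergent versions. If $|X(t)|>\varepsilon q(t)$ at some point, the same is true of $X_n$ for all large $n$. By Fatou's lemma, (2.7) therefore holds for $X$ as well. On $[\theta,a]$ the function $q$ is bounded away from zero, so $(X_n-X)/q\to0$ uniformly there, almost surely. It follows that

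$$\limsup_{n\to\infty}P\Big\{\sup_{t\le a}|X_n(t)-X(t)|/q(t)>2\varepsilon\Big\}\le4\eta.\qquad\blacksquare$$

## 3. Inverse empirical process

In this section and the next, $Z_k$ is as in (B), and $M$ is formed from the walk $R_k=Z_k-k$. We shall use the bound $t\le t^{1/2}\le n^{-1/2}M(nt)$ for $0\le t\le1$.

**THEOREM 1.** *Let $q$ be continuous and nonnegative on $[0,1]$. Suppose that, for some $0<\gamma\le\frac12$, it is nondecreasing on $[0,\gamma]$, positive on $[\gamma,1-\gamma]$ and nonincreasing on $[1-\gamma,1]$. Then $V_n$, defined by (1.1) and (1.2), converges weakly to $W_0$ in $(D,\rho_q)$ if and only if (1.4) holds.*

**PROOF.** *Necessity.* For $t<1/m$ we have $V_n(t)=-n^{1/2}t$ and $V_n(1-t)=n^{1/2}t$. Also, $W_0(1-\cdot)$ has the law of $W_0$. Apply Proposition 2.2 to $V_n$ with weight $q$, and to $V_n(1-\cdot)$ with weight $q(1-\cdot)$.

*Sufficiency.* The only property of the index $k=k(t)$ that we need is

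$$|k-mt|\le\min\{1,\ mt,\ m(1-t)\}.\tag{3.1}$$

By (B), a version of $V_n$ is given by

$$V_n(t)=\frac{n^{1/2}}{Z_m}\{R_k+(k-mt)-tR_m\}.$$

From (3.1), $k\le4nt$ and $|k-mt|\le(4nt)^{1/2}$. Thus $|R_k|+|k-mt|\le M(4nt)$, and

$$|V_n(t)|\le\frac{n}{Z_m}\big(1+n^{-1/2}|R_m|\big)\,n^{-1/2}M(4nt).$$

Since $Z_m/n\to1$ almost surely and $ER_m^2=m$, the sequence $V_n$ is dominated. So is $V_n(1-\cdot)$. Indeed, $-V_n(1-t)$ is the inverse empirical process of the sample reflected in $\frac12$, formed with the index $m-k(1-t)$, and this index also satisfies (3.1).

Now take the versions of $U_n$ in (A), and form $V_n$ from their order statistics. By (3.1),

$$|V_n(t)+U_n(F_n^{-1}(t))|=n^{-1/2}|\min(k,n)-nt|\le2n^{-1/2}.$$

Almost surely, then, the $V_n$ are uniformly bounded, so $F_n^{-1}(t)\to t$ uniformly, and hence $\rho(V_n,-W_0)\to0$. Proposition 2.6 with $a=\frac12$, applied at each endpoint, gives $\rho_q(V_n,-W_0)\to0$ in probability. Since $-W_0$ is a version of $W_0$, the proof is complete. $\blacksquare$

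**REMARK 1.** In [11] the inverse equals $U_{nn}$, rather than 1, on $[n/m,1)$. Call the resulting process $\tilde V_n$.

If $q(1)>0$, then $\rho_q(\tilde V_n,V_n)\le n^{1/2}(1-U_{nn})/\min_{[1/2,1]}q$, which tends to zero in probability. Moreover, (1.4) is automatic for $i=2$, and the proof of necessity for $i=1$ is unchanged. So Theorem 1 holds for $\tilde V_n$.

If $q(1)=0$, the indicator of $\{x:x(1-)\ne0\}$ is $\rho_q$-continuous. Almost surely it equals 1 at $\tilde V_n$ and 0 at $W_0$. Thus $\tilde V_n$ cannot converge weakly to $W_0$, and the definition in [11] must be amended. Definition (1.1) does this by treating the two end intervals alike.

**REMARK 2.** Theorem 1 also holds for the other inverse considered in [11], namely $\inf\{s:F_n(s)\ge t\}$, with $V_n$ set equal to zero outside $(1/n,1-1/n)$. Inside that interval the index $\lceil nt\rceil$ satisfies (3.1). Outside it, (2.5) is trivial and the supremum of $|W_0|$ tends to zero. The same proof therefore applies.

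## 4. The empirical process

Domination of $U_n$ follows from a pathwise bound in terms of the same walk.

**LEMMA 4.1.** *Let $N(s)$ be the number of $k\ge1$ with $Z_k\le s$. Let $K=Z_1+2\sup_{k\ge1}k/Z_k$, which is almost surely finite by the strong law. Then $|N(s)-s|\le M(Ks)$ for all $s\ge0$.*

**PROOF.** If $s<Z_1$, then $|N(s)-s|=s\le(Ks)^{1/2}$. Otherwise $Z_k\le s<Z_{k+1}$ for some $k\ge1$, and

$$R_k\le s-N(s)<R_{k+1}+1.$$

Here $k+1\le2k\le KZ_k\le Ks$, and in particular $1\le(Ks)^{1/2}$. The claim follows from (2.4). $\blacksquare$

**THEOREM 2.** *For $q$ as in Theorem 1, $U_n$ converges weakly to $W_0$ in $(D,\rho_q)$ if and only if (1.4) holds.*

**PROOF.** For all sufficiently small $t$, depending on the sample, $U_n(t)=-n^{1/2}t$ and $U_n(1-t)=n^{1/2}t$. Necessity follows from Proposition 2.2 as before.

For sufficiency, (B) provides a version with $nF_n(t)=N(tZ_m)$ for $t<1$. For this version,

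$$n^{1/2}U_n(t)=\{N(tZ_m)-tZ_m\}+t(Z_m-n).$$

By Lemma 4.1,

$$n^{1/2}|U_n(t)|\le M(KZ_mt)+n^{-1/2}|Z_m-n|\,M(nt).$$

Thus (2.5) holds with $A_n=1+KZ_m/n+n^{-1/2}|Z_m-n|$, which is bounded in probability.

Reflecting the sample shows that $U_n(1-t)$ has the same law, as a process, as $-U_n(t-)$, where $U_n(0-)=0$. Since $M$ is nondecreasing, (2.5) passes to left limits, and so $U_n(1-\cdot)$ is dominated too. Now (A) and Proposition 2.6, applied with $a=\frac12$ at each endpoint, give versions with $\rho_q(U_n,W_0)\to0$ in probability. $\blacksquare$

If $q^*\ge q$, then $\rho_{q^*}\le\rho_q$. The convergence in Theorems 1 and 2 therefore extends to every weight bounded below by one that satisfies their hypotheses and (1.4).

## 5. Partial sum processes

Let $Y_1,Y_2,\dots$ be independent and identically distributed with mean 0 and variance 1, and put $S_n(t)=n^{-1/2}\sum_{i\le nt}Y_i$. No higher moment is assumed.

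**THEOREM 3.** *Let $q$ be continuous and nonnegative on $[0,1]$, nondecreasing on $[0,\gamma]$ and positive on $[\gamma,1]$, for some $0<\gamma<1$. Then $S_n$ converges weakly to $W$ in $(D,\rho_q)$ if and only if (2.1) holds.*

**PROOF.** Since $S_n$ vanishes on $[0,1/n)$, Proposition 2.2 gives necessity. Since (2.5) holds with $A_n=1$, fact (A) and Proposition 2.6 with $a=1$ give sufficiency. $\blacksquare$

The integral test with which [11] begins comes out as a by-product: for $q$ as in Section 2, $W(t)/q(t)\to0$ almost surely as $t\downarrow0$ if and only if (2.1) holds. Under (2.1), the proof of Proposition 2.6 with $X_n=S_n$ gives (2.7) for $W$, with $\varepsilon$ and $\eta$ arbitrary. Conversely, if $W/q\to0$ almost surely, then $\psi(W)=0$ almost surely, and the proof of Proposition 2.2 yields (2.1).
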